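# The Matrix–Vector Complexity of Sketched Ridge Regularization Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hessian sketch with $m=d_e/\rho$ rows, where $d_e$ is the effective dimension, solves one ridge regression problem to accuracy $\varepsilon$ with $O(\tau)$ matrix–vector products, where $\tau=\log(1/\varepsilon)/\log(1/\rho)$. The conjugate gradient method is slower, but it handles all regularization parameters at once. We ask whether one method can have both advantages, and we prove that none can. For grids and intervals of parameters, we determine the optimal number of products up to a constant factor, over all randomized algorithms and all sketches. For long paths we also find the leading constant: the cost is $(2/\pi^2+o(1))\log^2(1/\varepsilon)/\log(1/\rho)$ per unit of $\log\nu$, where $\nu^2$ is the ridge penalty. An adaptive method driven by the sketched Newton decrement attains it. On intervals above $\nu=\|A\|/\tau$, the sketch saves only a constant factor, although it accelerates each individual problem.

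## 1 Introduction

Given $A\in\mathbb R^{n\times d}$ with $\|A\|\le\sigma$ and $b\in\mathbb R^n$, the ridge regularization path over a set $\mathcal G$ is the family
$$x^*_\nu:=\operatorname*{argmin}_{x}\Big\{f_\nu(x):=\tfrac12\|Ax-b\|^2+\tfrac{\nu^2}{2}\|x\|^2\Big\},\qquad \nu\in\mathcal G. \tag{1}$$
Writing $\|x\|_\nu^2:=\|Ax\|^2+\nu^2\|x\|^2$, we seek estimates with
$$\|\hat x_\nu-x_\nu^*\|_\nu\le\varepsilon\|x^*_\nu\|_\nu\qquad\text{for all }\nu\in\mathcal G. \tag{2}$$

The iterative Hessian sketch (IHS) [2] preconditions the gradient by $A^\top S^\top SA+\nu^2I$, where $S$ has $m$ rows. Lacotte and Pilanci [1] showed that a sketch size of order $d_e/\rho$ can be found adaptively, and that $O(\tau)$ iterations then solve one problem. Their theory concerns a single $\nu$, while their experiments trace a whole path by warm starts. It is not known how much work the points of the path can share.

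Without a sketch, they share all of it. The Krylov spaces of $A^\top A+\nu^2I$ do not depend on $\nu$, so the multi-shift conjugate gradient method (CG) obtains the path at the price of its hardest point [4]. General preconditioners destroy this invariance, a long-recognized difficulty for shifted linear systems [5, 6].

The closest work is by Wang and Pilanci [3]. They expand the IHS iterates as polynomials in $\nu^2$ and compute the path over $[\nu_{\min},\nu_{\max}]$ with $O(\log^2(1/\varepsilon)\log(\nu_{\max}/\nu_{\min}))$ products. However, the path lies within $\varepsilon$ of a subspace of dimension only $O(\log(1/\varepsilon)\log(\nu_{\max}/\nu_{\min}))$, so the squared logarithm might be avoidable. This leads to our question: *given the sketch, how many products does the path require?*

### 1.1 Notations

The set $\mathcal G\subset(0,\sigma/4]$ is compact, with extreme points $\nu_{\min}$ and $\nu_{\max}$. All larger values of $\nu$ are covered by $O(\log(1/\varepsilon))$ steps of CG. We set
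$$H_\nu:=A^\top A+\nu^2I,\qquad H_{S,\nu}:=A^\top S^\top SA+\nu^2I,\qquad C_{S,\nu}:=H_\nu^{-1/2}H_{S,\nu}H_\nu^{-1/2},$$
and $d_e:=\operatorname{tr}(AH_{\nu_{\min}}^{-1}A^\top)$. We abbreviate
$$N:=\log(1/\varepsilon),\quad \ell:=\log(1/\rho),\quad \tau:=N/\ell,\quad L:=\log(\sigma/\nu_{\min}),\quad M:=NL.$$
The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants. The orthogonal projectors onto a subspace $U$ and its complement are $P_U$ and $P_U^\perp$. The volume $\operatorname{vol}$ of a list of vectors is the square root of its Gram determinant.

### 1.2 Overview of the contributions

Let $T^*$ be the optimal number of products (Definition 1). For a grid $\nu_1<\dots<\nu_k$ with consecutive ratios at least $e^{1/N}$, Theorem 3 gives
$$T^*\asymp\max_{j\le k}\ \min\{j\tau,\ N\sigma/\nu_j\}.$$
It is therefore optimal to solve the small values separately by IHS and the large values jointly by CG. On coarse grids, such as the powers of ten used in [1], warm starts save nothing to leading order in the worst case.

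For an interval, Theorem 4 gives
$$T^*\asymp N\tau\log(1+\Gamma),\qquad \Gamma:=\min\{\nu_{\max},\sigma/\tau\}/\nu_{\min},$$
with asymptotic constant $2/\pi^2$. Hence the squared logarithm in [3] is necessary for ill-conditioned problems. When $\nu_{\min}\ge\sigma/\tau$, the formula becomes $N\sigma/\nu_{\min}$, the cost of CG with no sketch.

Both bounds track the volume of the part of the path that lies outside the span of the queries. Our method shrinks a regularized version of this volume by about $\sqrt\rho$ per product. The main technical step shows that no product can shrink the volume by more than a factor $c\sqrt\rho\,\exp(-C\sum_i\nu_i/\sigma)$. The first factor is the benefit of the sketch, and the second is the benefit of shift invariance.

### 1.3 Other related work

Meier and Nakatsukasa [7] reuse one sketch for several parameters. Lower bounds for a single linear system against randomized matrix–vector algorithms appear in [8, 9, 10, 11]. Those models supply no preconditioner, and their hardness comes from a condition number that a sketch removes. Lacotte and Pilanci [13] find optimal rates for one unregularized problem within a class of sketch-preconditioned first-order methods. We know of no earlier lower bound for a path in the presence of a sketch.

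Conditioning a Gaussian matrix on past queries is a standard technique [8, 12], and [12] uses a determinant to measure progress in PCA. Enlarging one subspace by residuals at varying parameters appears in [14]. Determinant arguments for greedy reduced bases, with exact solves, appear in [15]. Our proofs also use the resolvent method [18] and Szegő's classical argument for extremal polynomials.

## 2 Preliminaries

**Definition 1.** An *$(m,T)$-method* knows $b$ and all parameters. It accesses $A$ through at most $T$ products $x\mapsto Ax$ and at most $m+T+1$ products $u\mapsto A^\top u$. It may be randomized, choose its queries adaptively in any order, and perform unlimited computation. We let $T^*$ be the least $T$ for which some $(m,T)$-method achieves (2) with probability at least $2/3$ on every instance with $\|A\|\le\sigma$ and $d_e\le\rho m$.

This budget pays for $SA$, for $A^\top b$ and for $T$ gradients. It allows Gaussian, Hadamard and sparse embeddings, as well as sketches that grow during the run.

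**Assumption 1.** For a sufficiently large absolute constant $K$,
$$\rho\le1/K,\qquad \varepsilon\le(\rho/L)^K,\qquad \rho m\ge M^K.$$

We make this assumption throughout. The constants $c,C$ do not depend on $K$. The last condition asks that the admissible effective dimension be at least polylogarithmic in $1/\varepsilon$ and $\sigma/\nu_{\min}$. The first two imply $\ell\le N/K$ and $\log M\le 3N/K$.

The next lemma collects standard facts. Its proof is in Appendix C.1.

**Lemma 1.**

(i) Let $S$ have independent $\mathcal N(0,1/m)$ entries, and let $d_e\le\rho m$. With probability at least $0.9$, the bound
$$\|C_{S,\nu}^{-1}-I\|\le\gamma\qquad\text{for all }\nu\ge\nu_{\min} \tag{3}$$
holds with $\gamma=C\sqrt\rho$. Under (3), the IHS step $x\mapsto x-H_{S,\nu}^{-1}\nabla f_\nu(x)$ multiplies $\|x-x_\nu^*\|_\nu$ by at most $\gamma$.

(ii) For $\theta\le\sigma$, multi-shift CG reaches accuracy $\varepsilon$ at all $\nu\ge\theta$ with $O(N\sigma/\theta)$ products.

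## 3 A sharp lower bound for arbitrary embeddings

**Theorem 1.** Let $h\in[1/N,1]$, and let $\nu_1,\dots,\nu_k\in\mathcal G$ satisfy $\nu_{i+1}\ge e^h\nu_i$. Then
$$(T^*+k)\Big(\frac\ell2+C+C\sum_{i=1}^k\frac{\nu_i}{\sigma}\Big)\ \ge\ k\Big(N-\frac{\pi^2}{4h}-C\log M\Big). \tag{4}$$

We state the three ingredients here. They are proved in Appendix B and combined in Appendix A.1. By scaling, we take $\sigma=2$. We write $z_i:=\nu_i^2\le1/4$ and note that $k\le M$.

### 3.1 The hard instance

Let $d=\lfloor\rho m\rfloor$ and $n=4m$. Consider the Lipschitz probability density
$$p(u):=\frac{2|u|}{(1+|u|)^3}\mathbf 1_{u<0}.$$
Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, where $\log\lambda_a$ is the $(a-\frac12)/d$ quantile of $p$. The instance is
$$A=X\Lambda^{1/2},\qquad X_{ij}\sim\mathcal N(0,1/n),\qquad b\sim\mathcal N(0,I_n),$$
with all entries independent. The method is told $\Lambda$. Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $A^\top A$.

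**Lemma 2 (No spectral gaps).** Let $D:=CMd^{17/18}$. The following event $\mathcal E$ has probability at least $0.98$: the singular values of $X$ lie in $[1/2,2]$, and every interval $J\subset[-2M,-1]$ satisfies
$$\#\{j:\log\mu_j\in J\}\ge c\,d\int_Jp-D. \tag{5}$$

### 3.2 The volume of the path

Set $y_i:=\Lambda^{1/2}x^*_{\nu_i}$ and $\mathcal Y:=\operatorname{span}(y_1,\dots,y_k)$.

**Lemma 3 (Initial volume).** Conditionally on any $X$ in $\mathcal E$, with probability at least $0.99$ we have $\|x^*_{\nu_i}\|^2_{\nu_i}\le2d$ for all $i$, and
$$\operatorname{vol}(y_1,\dots,y_k)\ge\Big(\frac{c\sqrt d}{M}\,e^{-\pi^2/(4h)}\Big)^k.$$

Fix a deterministic $(m,T)$-method with $T\le kN$, and append to it the $k$ products $A\hat x_{\nu_i}$. A product $Ax$ is the product of $X$ with $\Lambda^{1/2}x$. We orthonormalize these queries, replacing each redundant one by an arbitrary new direction. This gives orthonormal vectors $v_1,\dots,v_{T+k}$. Let $V_t:=\operatorname{span}(v_1,\dots,v_t)$.

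**Lemma 4 (One query).** For each $t<T+k$, the probability that $\mathcal E$ holds and the inequality
$$\operatorname{dist}(v_{t+1},V_t+\mathcal Y)\ge c\sqrt\rho\,\exp\Big(-6\sum_i\nu_i\Big) \tag{6}$$
fails is at most $Ck^7/d$.

The difficulty is that (6) concerns all linear combinations of the solutions, including those with exponentially large coefficients.

**Remark 1.** With high probability, $\|\Lambda^{-1/2}A^\top A\Lambda^{-1/2}-I\|\le C\sqrt\rho$. The lower bound therefore also applies to shifted positive definite systems that come with a diagonal preconditioner of this quality.

## 4 An adaptive method with no prescribed grid

Our method keeps one subspace $\mathcal V$ for a block of parameters. Define
$$x_\nu(\mathcal V):=\operatorname*{argmin}_{x\in\mathcal V}f_\nu(x),\qquad g_\nu:=\nabla f_\nu(x_\nu(\mathcal V)),\qquad r_\nu(\mathcal V):=\tfrac12g_\nu^\top H_{S,\nu}^{-1}g_\nu.$$
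The last quantity is the sketched Newton decrement. In [1] it decides when to enlarge the sketch. Here it decides which parameter receives the next product. Once $SA$, $A^\top b$ and the action of $A^\top A$ on $\mathcal V$ are stored, these three quantities are explicit rational functions of $\nu$.

**Algorithm 1: Adaptive path IHS.** *Input:* $SA$, $A^\top b$, a block $\mathcal B=[\theta,R\theta]$, and $\varepsilon$.

1. Set $\mathcal V=\{0\}$.
2. While some $\nu\in\mathcal B$ has $r_\nu(\mathcal V)>\frac{\varepsilon^2}{3}r_\nu(\{0\})$, choose any such $\nu$, add $\tilde g=H_{S,\nu}^{-1}g_\nu$ to $\mathcal V$, and store $A^\top A\tilde g$.
3. Return the map $\nu\mapsto x_\nu(\mathcal V)$.

### 4.1 Convergence guarantees

The following deterministic result is proved in Appendix A.2.

**Theorem 2.** Suppose that (3) holds, $\theta\ge\nu_{\min}$, $R\ge2$ and $\gamma R\le1/2$. If Algorithm 1 performs at least $T\ge1$ iterations, then
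$$T\log\frac1{2\gamma^2R^2}\le\frac{\log(16R^2)}{\pi^2}\,\log^2\frac{C\sqrt T}{\gamma\varepsilon}. \tag{7}$$
In particular, it terminates. Its output satisfies (2) on $\mathcal B$.

### 4.2 Complexity of the regularization path

Theorems 1 and 2 yield our main results, proved in Appendices A.3 and A.4. Limits are taken along parameters that satisfy Assumption 1 and
$$\rho\to0,\qquad\tau\to\infty,\qquad\log L=o(N). \tag{8}$$

**Theorem 3 (Grids).** Let $\mathcal G=\{\nu_1,\dots,\nu_k\}$ with $\nu_{i+1}\ge e^{1/N}\nu_i$. Then
$$T^*\asymp\log(1/\varepsilon)\,\max_{j\le k}\ \min\Big\{\frac{j}{\log(1/\rho)},\ \frac{\sigma}{\nu_j}\Big\}.$$
If $\nu_{i+1}\ge e\,\nu_i$ for all $i$, then $T^*=(2+o(1))k\tau$ under (8). This is the cost of $k$ separate IHS runs.

**Theorem 4 (Intervals).** Let $\mathcal G=[\nu_{\min},\nu_{\max}]$ with $\nu_{\max}\ge2\nu_{\min}$, and let $\Gamma=\min\{\nu_{\max},\sigma/\tau\}/\nu_{\min}$. Then
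$$T^*\asymp\frac{\log^2(1/\varepsilon)}{\log(1/\rho)}\log(1+\Gamma).$$
If (8) holds and $\Gamma\to\infty$, then
$$T^*=\Big(\frac2{\pi^2}+o(1)\Big)\frac{\log^2(1/\varepsilon)}{\log(1/\rho)}\log\Gamma.$$

**Remark 2.** These are worst-case counts of products in exact arithmetic. They do not bound parallel rounds, since products for different parameters can be batched, and they exclude the cost of the search in Step 2. We have not optimized $K$, and we report no numerical experiments.

## A Proofs of the main results

### A.1 Proof of Theorem 1

If $T^*>kN$, then (4) is immediate. Otherwise, run an optimal method on the instance of Section 3.1, with $T=T^*$. On $\mathcal E$ the instance is admissible, since $\|A\|\le2$ and $d_e\le d$. We can therefore fix the random seed so that the method succeeds with probability at least $0.6$.

We have $T+k\le2M^2$ and $d\ge\lfloor M^K\rfloor$. By a union bound, with positive probability the method succeeds, $\mathcal E$ and the conclusions of Lemma 3 hold, and (6) holds for every $t$. We work on this event.

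Let $\Delta_t:=\operatorname{vol}(y_1,\dots,y_k,v_1,\dots,v_t)$. Then $\Delta_{t+1}=\Delta_t\operatorname{dist}(v_{t+1},V_t+\mathcal Y)$, so
$$\Delta_{T+k}\ge\Big(c\sqrt\rho\,e^{-6\sum_i\nu_i}\Big)^{T+k}\Big(\frac{c\sqrt d}{M}e^{-\pi^2/(4h)}\Big)^k.$$
On the other hand, $\Lambda^{1/2}\hat x_{\nu_i}\in V_{T+k}$, which gives
$$\operatorname{dist}(y_i,V_{T+k})\le2\|A(\hat x_{\nu_i}-x^*_{\nu_i})\|\le2\varepsilon\sqrt{2d}.$$
Since the $v_t$ are orthonormal, Hadamard's inequality yields $\Delta_{T+k}\le(2\varepsilon\sqrt{2d})^k$. Taking logarithms of the two bounds proves (4). ∎

### A.2 Proof of Theorem 2

By (3), the ratio of $r_\nu(\mathcal V)$ to $\frac12\|x_\nu(\mathcal V)-x_\nu^*\|_\nu^2$ lies in $[1/2,3/2]$. Hence (2) holds at termination, and every selected parameter has relative error at least $\varepsilon/3$.

Let $\nu(t)$ be the parameter selected at iteration $t\le T$, and let $\mathcal V_t$ be the resulting subspace. Let $Y$ be the matrix with columns
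$$Y_t:=H_\theta^{1/2}x^*_{\nu(t)}\big/\|x^*_{\nu(t)}\|_{\nu(t)},$$
and let $P_t$ project onto $(H_\theta^{1/2}\mathcal V_t)^\perp$. For $\nu\in\mathcal B$ we have $\|\cdot\|_\theta\le\|\cdot\|_\nu\le R\|\cdot\|_\theta$. Moreover, $x_\nu(\mathcal V)$ is the closest point of $\mathcal V$ to $x_\nu^*$ in $\|\cdot\|_\nu$, and $\mathcal V_t$ contains the IHS update of $x_{\nu(t)}(\mathcal V_{t-1})$. Thus
$$\|Y_t\|\le1,\qquad\|P_{t-1}Y_t\|\ge\frac{\varepsilon}{3R},\qquad\|P_tY_t\|\le\gamma R\,\|P_{t-1}Y_t\|.$$

Set $\eta:=\gamma\varepsilon/3$ and $W_t:=\eta^2I+Y^\top P_tY$. The difference $W_{t-1}-W_t$ is positive semidefinite of rank at most one. Therefore
$$\frac{\det W_t}{\det W_{t-1}}=\min_{x\ne0}\frac{x^\top W_tx}{x^\top W_{t-1}x}\le\frac{\eta^2+\|P_tY_t\|^2}{\|P_{t-1}Y_t\|^2}\le2\gamma^2R^2.$$
Since $\det W_T\ge\eta^{2T}$, we obtain
$$T\log\frac1{2\gamma^2R^2}\le\log\det(I+\eta^{-2}Y^\top Y). \tag{9}$$

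We use the following bound from [16, Corollary 4.2]. Suppose that a matrix has entries $s_js'_t/(\xi_j-\xi'_t)$, with $\xi_j\in[a_1,a_2]$, $\xi'_t\in[a_3,a_4]$ and $a_2<a_3$. Then its singular values satisfy
$$\sigma_{j+1}\le4e^{-\pi^2j/\log(16\chi)}\sigma_1,\qquad\chi=\frac{(a_3-a_1)(a_4-a_2)}{(a_3-a_2)(a_4-a_1)}.$$
In an eigenbasis of $A^\top A$, the matrix $Y$ has this form with intervals $[-\sigma^2,0]$ and $[\theta^2,R^2\theta^2]$, so $\chi\le R^2$. Also $\|Y\|^2\le T$.

Put $\kappa:=\log(16R^2)/\pi^2\ge0.4$ and $a:=16T/\eta^2$. The right side of (9) is at most
$$\sum_{j\ge0}\log(1+ae^{-2j/\kappa})\le\log(2a)+\frac\kappa2\int_0^\infty\log(1+ae^{-s})\,ds.$$
The integral is at most $\frac12\log^2a+\pi^2/6$. The total is therefore at most $\kappa(\frac12\log a+3)^2$, which gives (7). ∎

### A.3 Proof of Theorem 3

*Upper bound.* Let $j$ be the largest index with $j\tau\le N\sigma/\nu_j$; the index $1$ qualifies. Solve the first $j$ problems by IHS, using $O(j\tau)$ products. If $j<k$, solve the others by CG, using $O(N\sigma/\nu_{j+1})$ products. These two costs are, up to constants, the terms of the claimed maximum at $j$ and $j+1$.

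*Lower bound.* Fix $j$. Let $q$ be a large absolute integer, chosen before $K$. Apply (4) with $h=q/N$ to every $q$-th point among $\nu_1,\dots,\nu_j$. There are $k'=\lceil j/q\rceil$ such points, and they satisfy
$$\sum_i\nu_i/\sigma\le\min\{k'\nu_j/\sigma,\ N/q\}.$$
The bracket on the right of (4) is at least $N/2$. The bracket on the left, call it $\Theta$, satisfies both $\Theta\le N/4$ and $\Theta\le C(\ell+k'\nu_j/\sigma)$. Hence
$$T^*\ge\frac{k'N}{2\Theta}-k'\ge\frac{k'N}{4\Theta}\ge c\min\{j\tau,N\sigma/\nu_j\}.$$

*Coarse grids.* Take $h=1$, so that $\sum_i\nu_i/\sigma\le1$. Under (8), inequality (4) gives $T^*\ge(2-o(1))k\tau$. Conversely, each IHS run needs at most $\lceil N/\log(1/\gamma)\rceil=(2+o(1))\tau$ steps. ∎

### A.4 Proof of Theorem 4

*Upper bounds.* If $\Gamma<2$, then $\Gamma=\sigma/(\tau\nu_{\min})$, and CG alone costs $O(N\tau\Gamma)$. Otherwise, CG handles all $\nu\ge\sigma/\tau$ with $O(N\tau)$ products. Cover the remaining parameters by $\lceil\log\Gamma/\log R\rceil$ blocks, and run Algorithm 1 on each with the same sketch.

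Take $R=2$. With $\gamma=C\sqrt\rho$, inequality (7) fails at $T=\lceil N^3\rceil$. Each block thus takes fewer iterations than this, and (7) then bounds their number by $O(N\tau)$.

For the asymptotic statement, take $\log R=\min\{\ell,\log\Gamma\}^{1/2}$. The same argument bounds the cost of a block by $(2/\pi^2+o(1))N\tau\log R$. There are $(1+o(1))\log\Gamma/\log R$ blocks, and the cost of CG is of lower order.

*Lower bounds.* Apply Theorem 3 to the points $\nu_i=\nu_{\min}e^{(i-1)/N}$ with $i\le j:=\lceil\frac N2\log(1+\Gamma)\rceil$. They belong to $\mathcal G$, since $\nu_j\le\nu_{\min}\sqrt{1+\Gamma}\le\nu_{\max}$. Moreover,
$$j\tau\ge\tfrac12N\tau\log(1+\Gamma),\qquad\frac{N\sigma}{\nu_j}\ge\frac{N\tau\Gamma}{\sqrt{1+\Gamma}}\ge N\tau\log(1+\Gamma).$$

For the constant, apply (4) with $h=\pi^2/(2N)$ to all points $\nu_{\min}e^{ih}\le\nu_{\min}\Gamma/\log\Gamma$, $i\ge0$. Their number is $k=(2/\pi^2+o(1))N\log\Gamma$, and
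$$\sum_i\frac{\nu_i}\sigma\le\frac{2}{h\tau\log\Gamma}=o(\ell).$$
The two brackets in (4) are $(\frac12+o(1))\ell$ and $(\frac12-o(1))N$. Thus $T^*+k\ge(1-o(1))k\tau$, and the claim follows because $\tau\to\infty$. ∎

## B Proofs of the probabilistic estimates

We use the following bound [19]. For $n_1\ge n_2$, the singular values of an $n_1\times n_2$ standard Gaussian matrix lie within $\sqrt{n_2}+s$ of $\sqrt{n_1}$ with probability at least $1-2e^{-s^2/2}$.

### B.1 Proof of Lemma 2

The claim on $X$ follows from this bound. For (5), set $\alpha:=d^{-1/9}\le1/4$, fix $u\le-1$, and let $\zeta:=e^{u+i\alpha}$. Define
$$F:=\frac1d\sum_j\frac{\mu_j}{\mu_j-\zeta},\qquad F_0(\omega):=\int\frac{p(t)\,dt}{1-\omega e^{-t}}.$$

**Step 1: an approximate equation for $F$.** Let $x_a$ be the columns of $X$, and let $B_a:=AA^\top-\lambda_ax_ax_a^\top$. Put
$$\theta_a:=\zeta\,x_a^\top(\zeta-B_a)^{-1}x_a,\qquad\theta:=\frac\zeta n\operatorname{tr}(\zeta-AA^\top)^{-1}=1-\frac dnF,$$
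and $\omega_a:=\zeta/\theta_a$, $\omega:=\zeta/\theta$. The Sherman–Morrison formula gives
$$F=\frac1d\sum_a\frac{\lambda_a}{\lambda_a-\omega_a}.$$

For $\mu\ge0$, the number $\zeta/(\zeta-\mu)$ has argument in $(\alpha-\pi,0]$ and modulus at most $1/\sin\alpha$. Hence $\omega$ and $\omega_a$ have arguments in $[\alpha,\pi)$. It follows that
$$|\lambda-\omega|\ge\max\{\lambda,|\omega|\}\sin\alpha\qquad(\lambda\ge0), \tag{10}$$
and likewise for $\omega_a$. The kernel of $AA^\top$ gives $|\theta|\ge-\operatorname{Im}(e^{-i\alpha}\theta)\ge(1-d/n)\sin\alpha$. Therefore
$$\Big|\frac\lambda{\lambda-\omega_a}-\frac\lambda{\lambda-\omega}\Big|=\Big|\frac{\lambda}{\lambda-\omega}\cdot\frac{\omega_a}{\lambda-\omega_a}\cdot\frac{\theta-\theta_a}\theta\Big|\le C\alpha^{-3}|\theta-\theta_a|.$$

Given $B_a$, the Gaussian quadratic form $\theta_a$ has variance at most $C/(n\alpha^2)$. Its conditional mean differs from $\theta$ by at most $C/(n\alpha)$, since a rank-one update changes the trace of the resolvent by at most $1/\operatorname{Im}\zeta$.

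By (10), the function $\lambda\mapsto\lambda/(\lambda-\omega)$ has total variation at most $C\alpha^{-2}$ on $[0,\infty)$. Replacing the average over quantiles by the integral thus costs at most $C/(d\alpha^2)$. The error $\delta(u):=|F-F_0(\omega)|$ consequently satisfies
$$\mathbb E\,\delta(u)\le C\alpha^{-4}d^{-1/2}=Cd^{-1/18}.$$

**Step 2: a lower bound on $\operatorname{Im}F$.** We first check that $|F_0|\le C$ on the upper half-plane. With $w=\log\omega$, we have $(1-e^{w-t})^{-1}=(t-w)^{-1}+O(1)$ uniformly. The integral of $p(t)/(t-w)$ over $|t-\operatorname{Re}w|>1$ is at most $1$ in modulus. On the remaining interval, subtracting $p(\operatorname{Re}w)$ leaves a bounded integrand, and the integral of $(t-w)^{-1}$ has modulus at most $\pi$.

Suppose that $\delta(u)\le1$. Then $|F|\le C$, so $|\log\theta|\le1/4$ because $d/n\le1/K$. Thus $\omega=e^{u'+i\psi}$ with $|u'-u|\le1/4$ and $0<\psi\le1/2$. The positive kernel
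$$Q_\psi(s):=\operatorname{Im}\frac1{1-e^{s+i\psi}}=\frac{\sin\psi}{2(\cosh s-\cos\psi)}$$
is at least $c/\psi$ for $|s|\le\psi$. Hence
$$\operatorname{Im}F_0(\omega)\ge c\min_{|t-u|\le3/4}p(t)\ge c\,p(u).$$
We conclude that
$$\frac1d\sum_jQ_\alpha(u-\log\mu_j)=\operatorname{Im}F\ge c\,p(u)-\delta(u). \tag{11}$$
Taking $c\le1$, this also holds when $\delta(u)>1$, since the right side is then negative.

**Step 3: counting eigenvalues.** By Markov's inequality, $\int_{-2M}^{-1}\delta\le CMd^{-1/18}$ with probability at least $0.99$. Integrate (11) over the points of $J$ at distance at least $\sqrt\alpha$ from its endpoints. Since $\int Q_\alpha\le\pi$ and $Q_\alpha(s)\le\alpha/s^2$, we get
$$\frac\pi d\#\{j:\log\mu_j\in J\}+\sqrt\alpha\ \ge\ c\int_Jp-2\sqrt\alpha-CMd^{-1/18}.$$
As $\sqrt\alpha=d^{-1/18}$, this proves (5) for all $J$ at once. ∎

### B.2 Proof of Lemma 3

Let $b_1,\dots,b_d$ be the coordinates of $b$ along the left singular vectors of $A$. Given $X$, they are independent standard Gaussians. The vector $Xy_i=Ax^*_{\nu_i}$ has coordinates $b_j\mu_j/(\mu_j+z_i)$, and $\|x^*_{\nu_i}\|^2_{\nu_i}\le\sum_jb_j^2$.

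The windows $[e^{-h}z_i,z_i]$ are disjoint and lie in $[e^{-2L},e^{-1}]$. By (5), each contains at least $cdh/L^2-D\ge cd/M^2$ eigenvalues. Chi-square tail bounds show that, with probability at least $0.99$, the sum of all $b_j^2$ is at most $2d$ and the sum over each window is at least $cd/M^2$.

Choose any $s_a$ in the $a$-th window, for $a=1,\dots,k$. Cauchy's determinant formula gives
$$\det\Big[\frac{s_a}{s_a+z_i}\Big]=\prod_a\frac{s_a}{s_a+z_a}\prod_{a<i}\frac{(1-s_a/s_i)(1-z_a/z_i)}{(1+s_a/z_i)(1+z_a/s_i)}.$$
When $i-a=j$, all four ratios in the last factor are at most $e^{-(2j-1)h}$. The determinant is therefore at least
$$4^{-k}\prod_{j\ge1}\tanh^{2k}\big((j-\tfrac12)h\big)\ge4^{-k}e^{-k\pi^2/(4h)}.$$
The last step is the midpoint inequality for the convex function $-\log\tanh$, whose integral over $(0,\infty)$ is $\pi^2/8$.

Expand $\operatorname{vol}(Xy_1,\dots,Xy_k)^2$ by the Cauchy–Binet formula, and keep the minors with one row from each window. Their total is at least $(cd/M^2)^ke^{-k\pi^2/(2h)}$. Since $\|X\|\le2$, the lemma follows. ∎

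### B.3 Proof of Lemma 4

Let $\mathcal I:=[1/(8k^2),1/4]$, and let $\mathcal R$ be the span of the functions $\lambda\mapsto\lambda/(\lambda+z_i)$. The following estimates are proved in Appendix C.2.

**Lemma 5.** Every $\varphi\in\mathcal R$ satisfies
$$\sup_{\mathcal I}\varphi^2\le Ck^5\int_{\mathcal I}\varphi^2,\qquad\int_{\mathcal I}\varphi^2\ge c\,\varphi(\infty)^2\exp\Big(-12\sum_i\nu_i\Big).$$

**Step 1: isolating a Gaussian vector.** Condition on $b$ and on the transcript just before the query $v:=v_{t+1}$. Write $V:=V_t$, and let $U$ be the span of the queries made so far to $A^\top$. Then $\dim U\le m+T+1\le n/2$.

Each query reveals an orthogonal projection of the Gaussian matrix $X$, chosen using only the past. By induction, $P_UX$ and $XP_V$ are known, and $P_U^\perp XP_V^\perp$ is still a centered Gaussian block with independent entries of variance $1/n$.

Let the columns of $Q$ be an orthonormal basis of $v^\perp$. Condition further on $X':=XQ$. The vector $\xi:=P_U^\perp Xv$ is independent of $X'$, so we may write $\xi=P_U^\perp g/\sqrt n$ with $g$ standard Gaussian. Below, *fixed* means determined by this conditioning. Define the fixed matrix
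$$B:=X'(Q^\top\Lambda^{-1}Q)^{-1}X'^\top=X\Big(\Lambda-\frac{\Lambda vv^\top\Lambda}{v^\top\Lambda v}\Big)X^\top.$$
It is a rank-one perturbation of $AA^\top$. Consider three fixed properties:

(a) $\|X'\|\le2$.

(b) Every interval $J\subset\mathcal I$ contains at least $cd|J|-D-1$ eigenvalues of $B$.

(c) $\|P_U^\perp Xw\|\ge\|w\|/2$ for every $w\perp V+\mathbb Rv$.

The event $\mathcal E$ implies (a). It also implies (b), by interlacing and the bound $p(u)\ge ce^u$ for $u\le-1$. Property (c) fails with probability at most $2e^{-cn}$. It thus suffices to prove that, under (a)–(c), inequality (6) fails with probability at most $Ck^7/d$ over $g$.

**Step 2: dependence of the solutions on $\xi$.** Write $y_i=a_iv+Qw_i$, and set $G_i:=(X'^\top X'+z_iQ^\top\Lambda^{-1}Q)^{-1}$. Multiplying the normal equation $(X^\top X+z_i\Lambda^{-1})y_i=X^\top b$ by $Q^\top$ gives
$$w_i=-a_iG_iX'^\top\xi+G_iX'^\top b-a_iG_i\big(X'^\top P_UXv+z_iQ^\top\Lambda^{-1}v\big).$$
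The last two terms are multiples of fixed vectors. Also, $X'G_iX'^\top=B(B+z_i)^{-1}$. Hence there is a fixed subspace $\mathcal N\supset XV$, of dimension at most $t+2k$, such that
$$X'w_i\in-a_iB(B+z_i)^{-1}\xi+\mathcal N\qquad\text{for all }i.$$

Let $E$ be the spectral subspace of $B$ associated with $\mathcal I$. Let $\Pi$ project onto $E\cap\mathcal N^\perp$, and define
$$Z_\varphi:=\Pi\,\varphi(B)P_U^\perp,\qquad\varphi\in\mathcal R.$$
Take any $y\in V+\mathcal Y$, say $y\in V+\sum_i\beta_iy_i$, and put $\varphi(\lambda):=\sum_i\beta_ia_i\lambda/(\lambda+z_i)$. Then
$$v^\top y=\varphi(\infty),\qquad\Pi X'Q^\top y=-Z_\varphi g/\sqrt n.$$
By (a),
$$\|v-y\|^2\ge(1-\varphi(\infty))^2+\frac{\|Z_\varphi g\|^2}{4n}. \tag{12}$$
Since $\varphi$ depends on $g$, we need a bound that is uniform over $\mathcal R$.

**Step 3: norms of $Z_\varphi$.** We have $E\subset\operatorname{range}(X')$. By (a) and (c), the inequality $\|P_U^\perp e\|\ge\|e\|/4$ holds on a subspace of $E$ of codimension at most $t$. By the min–max principle, $P_EP_U^\perp P_E\succeq\Pi'/16$ for a projector $\Pi'$ of codimension at most $t$ in $E$. Consequently,
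$$16\|Z_\varphi\|_F^2\ge\|\Pi\varphi(B)\Pi'\|_F^2\ge\|\varphi(B)P_E\|_F^2-(2t+2k)\sup_{\mathcal I}\varphi^2.$$
Each superlevel set of $\varphi^2$ in $\mathcal I$ is a union of at most $k+1$ intervals. Integrating (b) over the levels gives
$$\|\varphi(B)P_E\|_F^2\ge cd\int_{\mathcal I}\varphi^2-(k+1)(D+1)\sup_{\mathcal I}\varphi^2.$$
By Lemma 5, the two error terms total at most $CM^7d^{17/18}\int_{\mathcal I}\varphi^2$, which Assumption 1 makes negligible. Thus, for all $\varphi\in\mathcal R$,
$$\|Z_\varphi\|_F^2\ge cd\int_{\mathcal I}\varphi^2,\qquad\|Z_\varphi\|^2\le\sup_{\mathcal I}\varphi^2\le\frac{Ck^5}d\|Z_\varphi\|_F^2. \tag{13}$$

**Step 4: uniform concentration.** Choose a Frobenius-orthonormal basis $Z_1,\dots,Z_k$ of the fixed space $\{Z_\varphi:\varphi\in\mathcal R\}$. The matrix with entries $\langle Z_ig,Z_jg\rangle$ has mean $I_k$. By (13), each entry has variance at most $2\|Z_i^\top Z_j\|_F^2\le Ck^5/d$. By Markov's inequality, this matrix is within $1/2$ of $I_k$ in Frobenius norm, except with probability $Ck^7/d$.

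On that event, $\|Z_\varphi g\|^2\ge\frac12\|Z_\varphi\|_F^2$ for all $\varphi\in\mathcal R$. Combining (12), (13), Lemma 5 and $d/n\ge\rho/8$, we obtain
$$\|v-y\|^2\ge\min_{s\in\mathbb R}\{(1-s)^2+\kappa s^2\}\ge\kappa/2,\qquad\kappa:=c\rho\,e^{-12\sum_i\nu_i}\le1.$$
This proves (6). ∎

## C Proofs of the auxiliary results

### C.1 Proof of Lemma 1

(i) The matrix $C_{S,\nu_{\min}}-I$ is the error of the empirical covariance of $m$ centered Gaussian vectors. Their covariance $\Sigma$ has $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma=d_e$. By [17, Theorem 4], the expected norm of this error is at most
$$C\big(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/m}+\operatorname{tr}\Sigma/m\big)\le C\sqrt\rho.$$
The norm $\|C_{S,\nu}-I\|$ is nonincreasing in $\nu$, because $H_{S,\nu}-H_\nu$ is constant and $H_\nu$ increases. Markov's inequality and inversion give (3). The IHS step multiplies $H_\nu^{1/2}(x-x_\nu^*)$ by $I-C_{S,\nu}^{-1}$.

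(ii) Minimize each $f_\nu$ over the $t$-th Krylov space generated by $A^\top A$ and $A^\top b$. For $\nu\ge\theta$, the condition number of $H_\nu$ is at most $2\sigma^2/\theta^2$. The Chebyshev bound for CG gives relative error at most $2e^{-t\theta/\sigma}$. ∎

### C.2 Proof of Lemma 5

Write $\varphi=q_1/q_2$, with $q_2(\lambda)=\prod_i(\lambda+z_i)$ and $\deg q_1\le k$.

For the first inequality, take an interval $J\subset\mathcal I$ of length $1/(8k^3)$ that contains a maximizer of $\varphi^2$. On $J$, the polynomial $q_2$ varies by a factor of at most $(1+1/k)^k\le e$. Expansion in Legendre polynomials gives $\sup_Jq_1^2\le(k+1)^2|J|^{-1}\int_Jq_1^2$, and the inequality follows.

For the second, assume $\varphi(\infty)\ne0$, so that $q_1$ has degree $k$ and leading coefficient $\varphi(\infty)$. Write $\mathcal I=[a,a']$, and let $\omega$ be the arcsine law on $\mathcal I$. Its logarithmic potential satisfies
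$$\int\log|\lambda-w|\,d\omega\ge\log\frac{|\mathcal I|}4\qquad(w\in\mathbb C),$$
$$\int\log(\lambda+z)\,d\omega=\log\frac{|\mathcal I|}4+2\operatorname{arsinh}\sqrt{\frac{a+z}{|\mathcal I|}}\qquad(z\ge0).$$
Since $|\mathcal I|\ge1/8$, the square root at $z=z_i$ is at most $1/k+3\nu_i$. Factoring $q_1$ therefore gives
$$\int\log|\varphi|\,d\omega\ge\log|\varphi(\infty)|-2-6\sum_i\nu_i.$$
Finally, Jensen's inequality yields
$$\int_{\mathcal I}\varphi^2\,d\lambda=\int\varphi^2\,\pi\sqrt{(\lambda-a)(a'-\lambda)}\,d\omega\ge\frac{\pi|\mathcal I|}4\exp\Big(2\int\log|\varphi|\,d\omega\Big),$$
which proves the second inequality. ∎
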